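\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{algorithm}{Algorithm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\eps}{\varepsilon_M}
\newcommand{\nrm}[1]{\|#1\|_2}
\newcommand{\cnt}[1]{\langle #1\rangle}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bv}{\mathbf{v}}

\begin{document}

\title{A short proof of the error bounds for\\ Pythagorean classical Gram--Schmidt}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Smoktunowicz, Barlow and Langou analyzed the version of classical
Gram--Schmidt that obtains the diagonal of $R$ from the Pythagorean theorem.
They showed that the computed factors satisfy $QR=A$ and $R^TR=A^TA$ up to small
residuals, and that $Q$ loses orthogonality at most in proportion to
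$\eps\kappa_2(R)^2$, where $\eps$ is the machine unit. The assumptions are that
there is no breakdown, underflow or overflow, and that an explicit multiple of
$\eps\kappa_2(R)^2$ is less than one.

This note gives a short proof of their theorem, with the same assumptions and
constants and without induction over the columns. For two or more columns, the
proof also removes the $O(\eps^2)$ terms from the bounds.
\end{abstract}

\vspace{3ex}

Giraud et al.\ \cite{Gir05} explained the loss of orthogonality in classical
Gram--Schmidt (CGS) by viewing the computed triangular factor as a Cholesky
factor of a perturbed normal equations matrix. Smoktunowicz, Barlow and Langou
\cite{SBL06} found that this view depends on how the diagonal of that factor is
computed, and they justified it for a Pythagorean variant of the algorithm. The
result has since been carried over to block algorithms \cite{CLR21,CLMO24}.

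Let $A=(\ba_1,\ldots,\ba_n)\in\mathbb{R}^{m\times n}$, $m\ge n$, have full column
rank. We seek $A=QR$, where $Q=(\bq_1,\ldots,\bq_n)$ has orthonormal columns and
$R=(r_{ij})$ is upper triangular. The matrices $A_k$ and $Q_k$ contain the first
$k$ columns of $A$ and $Q$, and $R_k$ is the leading $k\times k$ block of $R$. The
variant studied in \cite{SBL06} is the following one. Standard CGS differs from it
only in taking $r_{kk}=\nrm{\bv_k}$.

\begin{algorithm}[Pythagorean classical Gram--Schmidt (CGS--P) \cite{SBL06}]
\label{alg:P}\normalfont\mbox{}
\begin{tabbing}
$r_{11}=\nrm{\ba_1}$; \ $\bq_1=\ba_1/r_{11}$;\\
\textbf{for} \= $k=2:n$\\
\> $\bs_k=(r_{1k},\ldots,r_{k-1,k})^T=Q_{k-1}^T\ba_k$;\\
\> $\bv_k=\ba_k-Q_{k-1}\bs_k$;\\
\> $\psi_k=\nrm{\ba_k}$; \ $\phi_k=\nrm{\bs_k}$;\\
\> $r_{kk}=(\psi_k-\phi_k)^{1/2}(\psi_k+\phi_k)^{1/2}$;\\
\> $\bq_k=\bv_k/r_{kk}$;\\
\textbf{end}
\end{tabbing}
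\end{algorithm}

From now on these symbols denote computed quantities. Each arithmetic operation
and each square root is assumed to have relative error at most $\eps$, as in IEEE
arithmetic without underflow or overflow. Inner products, matrix--vector products
and norms are evaluated by the usual formulas, with the sums taken in any order.

Put $\kappa_2(R_k)=\nrm{R_k}\nrm{R_k^{-1}}$. The constants of \cite{SBL06} are
$c_1(m,1)=1$, $c_2(m,1)=m+2$,
\[
c_1(m,k)=2\sqrt2\,mk+2\sqrt k,\qquad
c_2(m,k)=3.5\,mk(k-1)+2mk+16k\qquad(k\ge2),
\]
and
\[
c_3(m,k)=0.5\,c_2(m,k),\qquad c_4(m,k)=c_2(m,k)+2c_1(m,k).
\]

\begin{theorem}\label{thm:main}
Let $1\le k\le n$. Suppose that, in the arithmetic described above,
Algorithm~\ref{alg:P} completes its first $k$ steps with
$r_{11},\ldots,r_{kk}>0$, and that
\begin{equation}\label{eq:hyp}
c_4(m,k)\,\eps\,\kappa_2(R_k)^2<1.
\end{equation}
Let $\Delta A_k=Q_kR_k-A_k$ and $E_k=R_k^TR_k-A_k^TA_k$. If $k\ge2$, then
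\begin{align}
\nrm{\Delta A_k}&\le c_1(m,k)\nrm{A_k}\,\eps,\label{eq:res}\\
\nrm{E_k}&\le c_2(m,k)\nrm{A_k}^2\,\eps,\label{eq:chol}\\
\bigl|\,\nrm{R_k}-\nrm{A_k}\bigr|&\le c_3(m,k)\nrm{A_k}\,\eps,\label{eq:normR}\\
\nrm{I-Q_k^TQ_k}&\le c_4(m,k)\kappa_2(R_k)^2\,\eps,\label{eq:orth}\\
\nrm{Q_k}&\le\sqrt2.\label{eq:normQ}
\end{align}
If $k=1$, the same bounds hold up to terms of order $\eps^2$.
\end{theorem}

This contains \cite[Theorem~1]{SBL06}, which allows terms of order $\eps^2$ for
every $k$. The complete proof is in the appendix.

In \cite{SBL06} the rounding errors of step $k$ are estimated with the help of
$\nrm{Q_{k-1}}\le\sqrt2$, which is itself the last conclusion of the theorem. The
five bounds are therefore proved together by induction. That argument needs an
estimate of $\nrm{\bv_k}$, a recurrence for $\|\Delta A_k\|_F$ and another for
$\nrm{E_k}$.

None of these is needed if we leave the size of $Q_k$ unknown and set
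\[
t=\max\{1,\nrm{Q_k}/\sqrt2\,\}.
\]
For $k\ge2$, direct estimates of the entries give \eqref{eq:res} and
\eqref{eq:chol} with an extra factor $t$, and hence \eqref{eq:orth} with an extra
factor $t^2$. Condition \eqref{eq:hyp} then yields
$\nrm{Q_k}^2<1+t^2\le2t^2$, which forces $t=1$.

The ingredients have precedents. The identity used for the off-diagonal entries
of $E_k$ is an entrywise form of one in the appendix of \cite{SBL06}; compare also
\cite[Lemma~1]{Gir05}. The passage from the two residuals to the loss of
orthogonality follows those papers. The componentwise bound on $\Delta A_k$ is the
usual one for triangular substitution \cite[\S8.1]{Hig02}, which is also used for
Cholesky QR \cite{LL14,YNYF15}. Bounds that retain the norm of the computed $Q$
appear in \cite{RTSK12,LL14}, and absorbing an unknown norm into the left side of
an inequality is familiar from the analysis of Cholesky factorization
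\cite[\S10.1]{Hig02}. What this note adds is the way they are combined, which
dispenses with the induction.

\begin{remark}
For $k\ge2$ and under the assumptions of Theorem~\ref{thm:main}, the proof gives
smaller constants than those stated. By \eqref{eq:rest} and \eqref{eq:cholt} with
$t=1$, one may replace $c_1(m,k)$ in \eqref{eq:res} by $2k^2$, and $c_2(m,k)$ in
\eqref{eq:chol} by $3m(k-1)\sqrt{2k}+3m+10$. The latter is $O(mk^{3/2})$, whereas
$c_2(m,k)$ is of order $mk^2$.
\end{remark}

\begin{remark}
The formula for the diagonal of $R$ enters the proof only through
\eqref{eq:L3}, which says that corresponding columns of $R$ and $A$ have almost
the same length. For $k\ge2$, the theorem therefore holds for every choice of
positive diagonal entries that satisfies \eqref{eq:L3}. The choice
$r_{kk}=\nrm{\bv_k}$ offers no such guarantee, and \cite{SBL06} contains numerical
examples in which \eqref{eq:chol} fails for it.
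\end{remark}

\section*{Conclusion}

The error bounds for CGS--P rest on three facts about the computed factors. The
rows of $Q$ are found by substitution, the entries above the diagonal of $R$ are
inner products, and the columns of $R$ have nearly the lengths of those of $A$.
Under condition \eqref{eq:hyp} these facts imply that $Q$ is bounded, so its norm
does not have to be followed from one step to the next.

\section*{Appendix. Proof of Theorem \ref{thm:main}}

We count roundings with a form of Stewart's notation \cite[\S3.4]{Hig02}. The
symbol $\cnt{p}$ stands for a number in $[(1-\eps)^p,(1-\eps)^{-p}]$, which may
differ at each occurrence. One rounding contributes a factor $\cnt1$, counts add
under multiplication, and reciprocals and weighted means of numbers $\cnt p$ are
again of the form $\cnt p$. Thus for $x,y\in\mathbb{R}^p$,
\[
f\ell(x^Ty)=\sum_l x_ly_l\cnt p,\qquad f\ell(\nrm{x})^2=\nrm{x}^2\cnt{p+2}.
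\]
If $p\eps\le1/6$, Bernoulli's inequality $(1-\eps)^p\ge1-p\eps$ gives
\begin{equation}\label{eq:count}
\cnt p\le1.2,\qquad|\cnt p-1|\le1.2\,p\,\eps.
\end{equation}

Fix $k$, and let $\br_j$ be the $j$th column of $R_k$. Absolute values and
inequalities between vectors are understood entrywise. The following lemma holds
all the rounding error analysis for $k\ge2$, and it assumes nothing about the size
of $Q_k$.

\begin{lemma}\label{lem:local}
Let $k\ge2$ and $(2m+8)\eps\le1/6$, and suppose that Algorithm~\ref{alg:P}
completes $k$ steps with positive diagonal entries. Then, for $j=1,\ldots,k$,
\begin{align}
|Q_k\br_j-\ba_j|&\le1.2\,k\,\eps\,|Q_k|\,|\br_j|,\label{eq:L1}\\
|r_{ij}-\bq_i^T\ba_j|&\le1.2\,m\,\eps\,|\bq_i|^T|\ba_j|\qquad(i<j),\label{eq:L2}\\
\nrm{\br_j}^2&=\nrm{\ba_j}^2\cnt{2m+8}.\label{eq:L3}
\end{align}
\end{lemma}

\begin{proof}
Each entry of $\bq_j$ comes from an inner product of length $j-1$, a subtraction
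and a division, so
\[
q_{ij}r_{jj}=\Bigl(a_{ij}-\sum_{l<j}q_{il}r_{lj}\cnt{j-1}\Bigr)\cnt2 .
\]
Hence $a_{ij}=\sum_{l\le j}q_{il}r_{lj}\cnt k$, and \eqref{eq:count} gives
\eqref{eq:L1}. Likewise, \eqref{eq:L2} follows from
$r_{ij}=\sum_lq_{li}a_{lj}\cnt m$.

For $j=1$, \eqref{eq:L3} follows from $r_{11}^2=\nrm{\ba_1}^2\cnt{m+2}$. For
$j\ge2$ we have $\psi_j^2-\phi_j^2=r_{jj}^2\cnt8$, since after squaring the sum and
the difference count once each, and the two square roots and the product count
twice each. Therefore
\[
\nrm{\ba_j}^2\cnt{m+2}=\psi_j^2=\nrm{\bs_j}^2\cnt{j+1}+r_{jj}^2\cnt8
=\nrm{\br_j}^2\cnt{m+6}.
\]
The last step takes a weighted mean, using
$\nrm{\br_j}^2=\nrm{\bs_j}^2+r_{jj}^2$ and $2\le j\le m$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
For $k=1$ we have
\[
|\Delta A_1|\le\eps|\ba_1|,\qquad r_{11}^2=\nrm{\ba_1}^2\cnt{m+2},\qquad
\nrm{\bq_1}^2=\cnt{m+4}.
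\]
Since $|\cnt p-1|\le p\eps+O(\eps^2)$, and $c_4(m,1)\eps=(m+4)\eps<1$, these give
the five bounds up to terms of order $\eps^2$.

Now let $k\ge2$. We omit the subscript $k$ on matrices and the arguments of the
$c_i$. Condition \eqref{eq:hyp} implies $c_4\eps<1$, and
$c_4\ge22m+37\ge6(2m+8)$ because $m\ge k\ge2$. So Lemma~\ref{lem:local} applies.
Set
\[
t=\max\{1,\nrm{Q}/\sqrt2\,\},\qquad\rho=\min\{\nrm{A},\nrm{R}\}.
\]
The smaller of $\nrm{\ba_j}$ and $\nrm{\br_j}$ is at most $\rho$, and
\eqref{eq:L3} is symmetric in these two numbers. By \eqref{eq:count}, both are at
most $\sqrt{1.2}\,\rho$, and the diagonal of $E=(e_{ij})$ satisfies
\begin{equation}\label{eq:diag}
|e_{jj}|=\bigl|\,\nrm{\br_j}^2-\nrm{\ba_j}^2\bigr|\le(3m+10)\rho^2\eps .
\end{equation}
Also,
\begin{equation}\label{eq:Qr}
\bigl\|\,|Q|\,|\br_j|\,\bigr\|_2\le\|Q\|_F\nrm{\br_j}\le\sqrt{2k}\,t\,\sqrt{1.2}\,\rho .
\end{equation}
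Applying \eqref{eq:L1} and \eqref{eq:Qr} to the $k$ columns of $\Delta A$, we get
\begin{equation}\label{eq:rest}
\nrm{\Delta A}\le\|\Delta A\|_F\le1.2\sqrt{2.4}\,k^2t\rho\,\eps\le2k^2t\rho\,\eps .
\end{equation}

For $i<j$, add and subtract $\br_i^TQ^T\ba_j$ to write
\[
e_{ij}=\br_i^T(\br_j-Q^T\ba_j)+(Q\br_i-\ba_i)^T\ba_j .
\]
As $R$ is upper triangular, the first term involves only the entries
$r_{lj}-\bq_l^T\ba_j$ with $l\le i<j$, and these are bounded by \eqref{eq:L2}. The
second term is bounded by \eqref{eq:L1}. Together with \eqref{eq:Qr} and $k\le m$,
this gives
\[
|e_{ij}|\le1.2(m+k)\,\eps\,|\ba_j|^T|Q|\,|\br_i|\le3m\sqrt{2k}\,t\rho^2\eps .
\]
The 2-norm of the symmetric matrix $E$ is at most its largest absolute row sum.
Hence, by \eqref{eq:diag} and $\sqrt{2k}\le k$,
\begin{equation}\label{eq:cholt}
\nrm{E}\le\bigl[3m(k-1)\sqrt{2k}+3m+10\bigr]t\rho^2\eps\le c_2\,t\rho^2\eps .
\end{equation}

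Next, $QR=A+\Delta A$ implies
\[
R^T(I-Q^TQ)R=E-A^T\Delta A-(\Delta A)^TQR .
\]
Both $\nrm{QR}$ and $\nrm{A}$ are at most $\sqrt2\,t\nrm{R}$. For the first this
follows from the definition of $t$. For the second, \eqref{eq:cholt} and
$c_2\eps<1$ give $\nrm{A}^2\le\nrm{R}^2+\nrm{E}\le(1+t)\nrm{R}^2$. So by
\eqref{eq:rest}, \eqref{eq:cholt} and $4\sqrt2\,k^2\le2c_1$,
\begin{equation}\label{eq:ortht}
\nrm{I-Q^TQ}\le(c_2+4\sqrt2\,k^2)\,t^2\kappa_2(R)^2\eps
\le c_4\,t^2\kappa_2(R)^2\eps .
\end{equation}
Condition \eqref{eq:hyp} now yields
\[
\nrm{Q}^2\le1+\nrm{I-Q^TQ}<1+t^2\le2t^2 .
\]
Thus $\nrm{Q}/\sqrt2<t$, and so $t=1$. This is \eqref{eq:normQ}. With $t=1$, the
estimates \eqref{eq:rest}, \eqref{eq:cholt} and \eqref{eq:ortht} give
\eqref{eq:res}, \eqref{eq:chol} and \eqref{eq:orth}. Finally, \eqref{eq:normR}
follows from
\[
\bigl|\,\nrm{R}-\nrm{A}\bigr|\le\frac{\nrm{E}}{\nrm{R}+\nrm{A}}
\le\frac{c_2\rho^2\eps}{2\rho}\le c_3\nrm{A}\,\eps .\qedhere
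\]
\end{proof}

\end{document}
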